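# The Best Safe Linear Policy Is Uncomputable: Static Feedback under Affine Constraints on an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the benchmark of constrained online control: the best static linear policy that keeps a disturbed linear system within affine state and action constraints. We take rational data and bounded constraint sets, and require safety at all times. We determine exactly which subsets of the unit cube arise by projecting the safe gains and the strictly safe gains onto a few entries. They are the pairs consisting of an effectively closed set and an effectively open subset of it. Consequently, there is one fixed system, with a known strictly safe policy, for which no algorithm approximates the optimal quadratic cost over safe linear policies within any factor. Another system has safe linear policies but no computable one. On a third, every online learner that plays computable safe gains has linear regret, although the disturbance-action algorithm of Li, Das, and Li has regret $\tilde O(\sqrt T)$.

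## 1 Introduction

Linear state feedback is the usual reference point in safe control. Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad \|w_t\|_\infty\le 1, \tag{1}$$
with the constraints
$$D_xx_t\le d_x,\qquad D_uu_t\le d_u,\qquad t\ge0. \tag{2}$$

Li, Das, and Li (2021) gave an online algorithm, OGD-BZ, that satisfies (2) and has regret $\tilde O(\sqrt T)$ against the best safe policy $u_t=-Kx_t$. They assume that a strictly safe gain exists, and they point out that this is hard to check. Their algorithm never finds the best gain. It searches a larger, convex class of disturbance-action policies, as related work on unknown systems also does (Li, Das, Shamma, and Li 2021).

Without constraints, this detour is unnecessary for a fixed quadratic cost, since a Riccati equation gives the best gain. With constraints, the safe gains form a nonconvex set, but one that is compact and finite-dimensional. One might therefore expect a long enough search to find a nearly optimal gain. This leads to the following question.

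*Q: What can the set of safe linear policies look like, and can its best element be computed, even approximately?*

**Our Contributions.** We answer both parts for safety over an infinite horizon.

Every violation of safety has a finite certificate, and so does strict safety. Theorem 1 shows that, after a coordinate projection, these facts are the only restrictions on the sets of safe and strictly safe gains. This holds even when every safe closed loop contracts by a factor of $1/2$. The theorem is an analogue, for linear feedback, of the characterization of Diophantine sets as the computably enumerable sets.

The consequences go beyond the undecidability of an exact threshold.

- On one fixed system with a strictly safe gain, the optimal quadratic cost cannot be approximated within any factor. On another, the same is true of the infimum over strictly safe gains (Corollary 1).
- Safe gains may exist while none is computable. The optimal value of a single rational problem may be an uncomputable number (Corollary 2).
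- Leaving the class of safe linear policies can be necessary for an algorithm to have sublinear regret (Corollary 3).

The proof has two main parts. We first show that affine constraints can force an unstructured gain to parametrize arbitrary linear recurrences and keep them nonnegative. We then show that such recurrences can verify an infinite computation stored in finitely many rotation angles.

**Related Work.**

*Safe learning-based control.* Convex parametrizations of the closed loop are used by Agarwal et al. (2019) for online control and by Dean et al. (2019) for the constrained regulator. Hutchinson, Jiang, and Alizadeh (2026) obtain square-root regret under chance constraints. These works bound performance and do not characterize the safe static gains.

*Complexity of control.* Blondel and Tsitsiklis (1997) proved NP-hardness of stabilization by bounded gains. Fijalkow et al. (2019) proved undecidability of reachability with nonconvex input sets. Recent results establish undecidability of the stability of linear MPC (Löfberg 2026), undecidability of the existence of polyhedral invariants for linear-arithmetic programs (Monniaux 2026), and coNP-completeness of checking control invariance (Villanueva and Houska 2026). The undecidability results among these use nonlinear or branching dynamics. Here the plant and the controller are both linear and time invariant.

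*Parametric recurrences.* Baier et al. (2021) study orbits of parametric linear systems. Our proof borrows several ideas:

- Karimov et al. (2024) test integrality through the roots of a polynomial in time, and Richardson (1968) rounds approximate solutions of Diophantine equations. Lemma 3 builds on both.
- The embedding of recurrences into stochastic matrices follows Turakainen (1969) and Akshay et al. (2015).
- Pell equations are a classical tool for Hilbert's tenth problem (Davis 1973).
- The logical strength of successor together with doubling goes back to Robinson (1958) and Elgot and Rabin (1966).

**Notations and Conventions.** For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row, and $K_j$ is row $j$. We write $e_i$ for unit vectors, as rows or columns according to context, and $\mathbf 1$ for the all-one vector. On a torus, $\|\cdot\|_{\mathbb T}$ is the sup-norm distance to the integer lattice. We use $0\in\mathbb N$ and $0^0=1$.

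## 2 Problem Formulation

An *instance* consists of rational data $A,B,D_x,d_x,D_u,d_u$, with $n$ states and $m$ actions. We require that $d_x,d_u>0$ and that the sets $\mathcal X=\{x:D_xx\le d_x\}$ and $\mathcal U=\{u:D_uu\le d_u\}$ are bounded.

**Definition 1 (Safe gains).** A gain $K\in\mathbb R^{m\times n}$ is *safe* if $u_t=-Kx_t$ satisfies (2) for all $t\ge0$ and all admissible disturbances. It is *strictly safe* if this remains true after decreasing every entry of $d_x,d_u$ by some positive number. We denote these two sets of gains by $\mathcal K$ and $\mathcal K^\circ$. The gains that are safe up to time $T$ form the set $\mathcal K_T$.

**Benchmark Policy and Policy Regret.** Whenever costs are involved, we take the $w_t$ i.i.d. and uniform on $\{\pm1\}^n$. For a stage cost $c$, let
$$J_T=\mathbb E\sum_{t=0}^Tc(x_t,u_t),\qquad J(K)=\lim_{T\to\infty}J_T(K)/T.$$
The regret of a controller $\mathcal A$ is $J_T(\mathcal A)-\min_{K\in\mathcal K}J_T(K)$.

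**Definition 2 (Effective sets).** A subset of $\mathbb R^k$ is *effectively open* if it is the union of a family of open rational boxes listed by a program. Its complement is *effectively closed*. A set of infinite words over a finite alphabet is effectively closed if it consists of the words that avoid a computably enumerable (c.e.) list of prefixes. A real number or matrix is *computable* if a program approximates it to any requested accuracy.

## 3 Preliminaries

### Peak Gains

Put $F=A-BK$. For a row vector $v$, maximizing over each disturbance separately gives
$$\sup_{t,\,w}\ vx_t=\|v\|_K:=\sum_{t\ge0}\|vF^t\|_1. \tag{3}$$
Thus $K$ is safe exactly when $\|D_{x,i}\|_K\le d_{x,i}$ and $\|D_{u,j}K\|_K\le d_{u,j}$ for all rows. It is strictly safe exactly when all these inequalities are strict. If $\|F\|_\infty\le1/2$, then $\|v\|_1\le\|v\|_K\le2\|v\|_1$.

### Recurrence Systems

**Definition 3.** A *recurrence system* has a parameter $\theta\in[0,1]^d$ and finitely many functions $g(\theta,t)$. Each is a rational polynomial in $\theta$, in $t$, and in the real and imaginary parts of finitely many powers $\beta(\theta)^t$, where $\beta\in\mathbb Q[\mathrm i][\theta]$. A *solution* is a $\theta$ with $g(\theta,t)\ge0$ for all $g$ and all $t\in\mathbb N$.

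Polynomial equations and inequalities in $\theta$ are special cases. By rescaling, parameters may range over any rational box. By shifting time, an inequality may be imposed only for $t\ge t_0$.

### Known Results

We use the following published facts.

1. The first-order theory of the real field is decidable (Tarski 1951).
2. Given a program that lists a set $E\subseteq\mathbb N^a$, one can compute an integer polynomial whose zeros in $\mathbb N^{a+b}$, for some $b$, project onto $E$. This is the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem (Davis 1973).
3. Every nondegenerate rational interval contains a nonempty effectively closed set with no computable point (Kreisel and Lacombe 1957). It also contains an uncomputable limit of an increasing computable sequence of rationals (Specker 1949).
4. Suppose that the disturbances are i.i.d. and bounded, the costs are convex and differentiable with $\|\nabla c\|=O(\|(x,u)\|)$, and some $(\kappa,\gamma)$-strongly stable gain is strictly safe. Then, for large $T$, OGD-BZ is safe and has regret $\tilde O(\sqrt T)$ against the $(\kappa,\gamma)$-strongly stable gains in $\mathcal K_T$ (Li, Das, and Li 2021, Corollary 1). For $\kappa\geq1$, the bounds $\|K\|_2\le\kappa$ and $\|A-BK\|_2\le1-\gamma$ suffice for strong stability.

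## 4 Plant Design

This section converts a recurrence system into an instance. Write its parameter as $\theta=(y_1,\dots,y_k,\zeta,\dots)$. The coordinates $y_j$ will become entries of the gain, and $\zeta=\theta_{k+1}$ will control the safety margin. The construction also takes a rational accuracy $\rho\in(0,1]$.

The idea is that the peak gain (3) is at least the steady-state response to the constant disturbance $\mathbf 1$. Equality holds exactly when the impulse response is nonnegative. A single tight constraint therefore imposes infinitely many sign conditions.

**Step 1: An Affine Matrix.** The monomials of bounded degree in $t$ and the quantities $\operatorname{Re}\beta^t,\operatorname{Im}\beta^t$ form a vector that evolves linearly, with coefficients polynomial in $\theta$. Its initial entries are $0$ or $1$. For each $g$, append a coordinate that starts at $0$ and holds $g(\theta,t)$ at time $t+1$.

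The resulting transition matrix is a product of some number $p$ of rectangular matrices that are affine in $\theta$. Indeed, one can tensor repeatedly with $(1,\theta)$ and then apply a constant matrix. Arrange these factors in a block cycle, and put two zero coordinates in front.

This gives an affine matrix $G(\theta)\in\mathbb R^{r\times r}$ with $r\ge3$, a vector $f\in\{0,1\}^r$, and indices $i(g)$ such that
$$(G(\theta)^tf)_{i(g)}=\begin{cases}g(\theta,t')&\text{if }t=p(t'+1),\ t'\in\mathbb N,\\0&\text{otherwise.}\end{cases} \tag{4}$$
The first two rows of $G$ and the first two entries of $f$ vanish.

**Step 2: A Stochastic Matrix.** Set $N=2r$ and $\hat f=(f,-f)$. Define
$$P(\theta)=\frac1N\mathbf 1\mathbf 1^\top+\frac\eta2\begin{pmatrix}G&-G\\-G&G\end{pmatrix}=P_0+\sum_a\theta_aP_a.$$
Choose a rational $\eta\in(0,1]$ so that $P\ge0$ on $[0,1]^d$. Then $P$ is doubly stochastic, each $P_a$ with $a\ge1$ has zero row and column sums, and
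$$P^t\hat f=\eta^t(G^tf,-G^tf).$$

**Step 3: The Dynamics.** The state begins with a *core* $X\in\mathbb R^N$, followed by four scalars $x_+,x_-,x_*,x_o$. The actions are $u_{a,j}$ for $1\le a\le d$ and $2\le j\le N$, together with $u_0$. We list $u_{1,2},\dots,u_{k,2}$ first.

Omitting the disturbance, which enters every coordinate, the next state is
$$\begin{aligned}
X'&=\lambda\Big(P_0X+\sum_{a,j}P_ae_j\,u_{a,j}+\tfrac12(\mathbf 1+\hat f)x_++\tfrac12(\mathbf 1-\hat f)x_-\Big),\\
x_o'&=\lambda x_o-\tfrac\lambda2x_+,\qquad x_+'=x_-'=x_*'=0.
\end{aligned}$$
Choose a rational $\lambda\in(0,1)$ so that these rows satisfy $\sum|A_{ij}|+5\sum|B_{ij}|\le1/4$. The intended policy is
$$u_{a,j}=\theta_a(X_j-X_1),\qquad u_0=sx_*. \tag{5}$$
Since $P_a\mathbf 1=0$, it makes the core block of $F$ equal to $\lambda P(\theta)$.

Let $h=(I-A)^{-1}\mathbf 1$. Every core entry of $h$ equals $(1+\lambda)/(1-\lambda)$, and $h_o>0$.

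**Step 4: Tests and a Variable Buffer.** Let $S=\sum_lX_l$ and $S_l=S-X_l$. A *test* is the zero form or one of the following linear forms in $(x,u)$:

- (T1) $2S\pm u_{a,j}$;
- (T2) $2S_l\pm u_{a,j}$, for $l\notin\{1,j\}$;
- (T3) $2S_1\pm(u_{a,j}-u_{a,2})$;
- (T4) $2S_1-u_{a,2}$ and $2S_1+X_1+u_{a,2}$;
- (T5) $X_{i(g)}+x_o$, for each $g$.

Write a test as $\alpha x+bu$. Then $\|\alpha\|_1\le2N$ and $\|b\|_1\le2$. For every test and both signs, impose
$$\alpha x+bu\pm(x_*-u_0)\le\alpha h+1. \tag{6}$$
With $M=8N^2(1+2/\rho)$, also impose
$$X_2-X_1-u_{k+1,2}\pm Mu_0\le2. \tag{7}$$
Increasing $s$ opens a buffer in (6), while (7) limits this buffer in terms of $\zeta$.

**Step 5: Separating States and Actions.** Constraints (6) and (7) mix states with actions. Replace each such constraint $z(x,u)\le c$ by a new *monitor* state $\mu$, with dynamics $\mu'=\delta z(x,u)+w_\mu$ and constraint $\mu\le1+\delta c$.

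For every gain, the peak of $\mu$ is $1$ plus $\delta$ times the peak of $z$. The replacement therefore preserves both weak and strict inequalities. Gains are allowed to read the monitors. Adding monitors does not change the old entries of $h$.

Choose a rational $\delta>0$ so that the full system satisfies $\sum|A_{ij}|+5\sum|B_{ij}|\le1/2$. Finally, impose $\|x\|_\infty\le3$ and $\|u\|_\infty\le5$. This completes the instance.

By construction, $\|A\|_\infty\le1/2$ and $\|B\|_\infty\le1/10$. Every gain in $\mathcal K_1$ has $\|K\|_\infty\le5$, and
$$\|K\|_\infty\le5\quad\Longrightarrow\quad\|F\|_2\le\tfrac12,\quad\|F\|_\infty\le\tfrac12. \tag{8}$$

## 5 Theoretical Results

**Preparation.** Let $\operatorname{pr}(K)=(K_{11},\dots,K_{k1})$. Call $K$ *plain* if $K_j=K_{j1}(e_1-e_2)$ for all $j\le k$.

**Theorem 1 (Universality).** *Let $U\subseteq C\subseteq[0,1]^k$. There is an instance with*
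$$\operatorname{pr}(\mathcal K)=C,\qquad\operatorname{pr}(\mathcal K^\circ)=U$$
*if and only if $C$ is effectively closed and $U$ is effectively open. The instance can be computed from programs describing $C$ and $U$, with the following further properties.*

1. *The first two rows of $[A\ B]$ coincide. Every safe gain has $\|K\|_\infty\le5$ and $\|F\|_2,\|F\|_\infty\le1/2$.*
2. *Every point of $C$ is the projection of a plain safe gain. Every point of $U$ is the projection of a plain strictly safe gain.*
3. *Every safe gain satisfies $\|K_j-K_{j1}(e_1-e_2)\|_1\le1/4$ for $j\le k$. It is plain if $\operatorname{pr}(K)\notin U$.*

**Corollary 1 (The benchmark cannot be approximated).** *There is a fixed instance with a rational strictly safe gain for which the following hold.*

1. *No algorithm, given a rational positive semidefinite quadratic form $c(x,u)$, distinguishes $\min_{\mathcal K}J=0$ from $\min_{\mathcal K}J\ge1$.*
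2. *Fix any factor $\chi\ge1$. No algorithm, given a rational positive definite quadratic form $c(x,u)$, approximates $\min_{\mathcal K}J$ within the factor $\chi$. Nor can an algorithm produce, to arbitrary precision, a safe gain whose cost is within this factor.*

*On a second fixed instance, both statements hold for strictly safe gains and $\inf_{\mathcal K^\circ}J$.*

**Corollary 2 (Uncomputable gains and values).**

1. *Some instance has safe gains but no computable safe gain.*
2. *Some instance has a strictly safe gain, and its value $\min_{\mathcal K}J$ for the cost $c=u_1^2$ is uncomputable. Here $u_1$ is the first action coordinate.*
3. *Deciding $\mathcal K\ne\emptyset$ is $\Pi_1$-complete, and deciding $\mathcal K^\circ\ne\emptyset$ is $\Sigma_1$-complete.*

**Corollary 3 (Online control).** *There is a fixed instance, with the known cost $c=u_1^2$, on which OGD-BZ is safe and has regret $\tilde O(\sqrt T)$ for large $T$. On this instance, every controller that plays $u_t=-K_tx_t$ with computable matrices $K_t\in\mathcal K$ has regret at least $3T/32$. The controller may choose $K_t$ after seeing $x_t$.*

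**Discussions.** These results place no limit on running time. They also do not come from slow mixing, since every safe gain is $(5\sqrt m,1/2)$-strongly stable. The second instance of Corollary 1 shows that excluding gains with zero margin does not restore computability.

The infinite horizon is essential. Li, Das, and Li define their benchmark through $\mathcal K_T$, which is semialgebraic, so the corresponding questions for a fixed $T$ are decidable. In the first instance of Corollary 1, the computable values $\min_{\mathcal K_T}J$ increase to $\min_{\mathcal K}J$ by compactness. The corollary shows that no computable function of the cost bounds the horizon needed to come within $1/2$ of the limit.

### Proof of Theorem 1

We use three lemmas, which are proved in Section 6. The first describes the safe gains of the plant in Section 4.

**Lemma 1 (Realization).** *There is an integer $\Lambda\ge1$, computable from the recurrence system and independent of $\rho$, with the following properties.*

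*(a) If $\theta$ is a solution, some plain safe gain has $\operatorname{pr}(K)=y$. This gain is strictly safe if $\zeta>0$.*

*(b) If $K$ is safe, there are $\theta\in[0,1]^d$ and $\varepsilon\in[0,\rho\zeta]$ such that $\|K_j-y_j(e_1-e_2)\|_1\le\varepsilon$ for $j\le k$ and*
$$g(\theta,t)\ge-\varepsilon\Lambda^{t+1}\qquad\text{for all }g,t. \tag{9}$$
*If $K$ is strictly safe, then $\varepsilon>0$.*

**Lemma 2 (Closed sets).** *For an effectively closed $C\subseteq[0,1]^k$, one can compute a recurrence system whose solutions project onto $C$ in the coordinates $y$.*

**Lemma 3 (Open sets).** *For an effectively open $U\subseteq[0,1]^k$, one can compute a recurrence system in parameters $(y,\zeta,\dots)$ with the following properties.*

*(a) Every $y\in[0,1]^k$ extends to a solution. Every $y\in U$ extends to a solution with $\zeta>0$.*

*(b) From any integer $\Lambda\ge1$ one can compute a rational $\rho\in(0,1/4]$ such that, whenever (9) holds with $0<\varepsilon\le\rho\zeta$, every $\hat y$ with $\|\hat y-y\|_\infty\le\varepsilon$ lies in $U$.*

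*Proof of Theorem 1.* For sufficiency, join the systems of Lemmas 2 and 3 so that they share only $y$. Take $\Lambda$ from Lemma 1 and then $\rho$ from Lemma 3, and build the plant. Lemmas 1(a), 2, and 3(a) give property 2.

Now let $K$ be safe, and take $\theta,\varepsilon$ from Lemma 1(b).

- If $\varepsilon=0$, then $\theta$ is a solution, $K$ is plain, and $\operatorname{pr}(K)=y\in C$.
- If $\varepsilon>0$, then $\operatorname{pr}(K)\in U\subseteq C$ by Lemma 3(b).

Strictly safe gains fall in the second case, so both projections are as claimed. Replacing $y_j$ by $K_{j1}$ does not increase $\|K_j-y_j(e_1-e_2)\|_1$, which gives property 3. Property 1 follows from Section 4.

For necessity, consider any instance. For $T\ge1$, the sets $\mathcal K_T$ are compact and semialgebraic, and they decrease to $\mathcal K$. A closed rational box misses $\operatorname{pr}(\mathcal K)$ exactly when it misses some $\operatorname{pr}(\mathcal K_T)$. The latter condition is decidable for each $T$. Hence $\operatorname{pr}(\mathcal K)$ is effectively closed.

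Since $\mathcal X$ is bounded, safety implies $F^t\to0$. Also, if $\|F^T\|_\infty<1$, then
$$\|v\|_K\le\frac{\sum_{t<T}\|vF^t\|_1}{1-\|F^T\|_\infty},$$
and the right side tends to $\|v\|_K$ as $T\to\infty$. Thus $K$ is strictly safe exactly when, for some $T$, these upper bounds apply and satisfy all constraints strictly. So $\mathcal K^\circ$ is a computable union of open semialgebraic sets. Its projection is therefore effectively open. ∎

### Proofs of the Corollaries

Take $k=1$. For any fixed gain and $t\ge1$, independence of the last disturbance gives $\mathbb E(vx_t)^2\ge v_1^2$. By property 1, under any controller,
$$x_{t,1}-x_{t,2}=w_{t-1,1}-w_{t-1,2}.$$
In particular, for $c=u_1^2$, a plain gain has expected cost $2K_{11}^2$ at every stage $t\ge1$.

*Proof of Corollary 1.* Fix an undecidable c.e. set $E\subseteq\{3,4,\dots\}$. Let $I_j$ be the open interval with center $1/j$ and radius $r_j=1/(4j^2)$. These intervals are disjoint and lie in $(0,1/2)$. Apply Theorem 1 with
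$$C=[0,1]\setminus\bigcup_{j\in E}I_j,\qquad U=(1/2,1).$$
The set $\mathcal K^\circ$ is open and nonempty, so it contains a rational gain. Consider the costs
$$c_j(x,u)=r_j^{-2}\big(u_1+(x_1-x_2)/j\big)^2.$$
If $j\notin E$, a plain safe gain with $K_{11}=1/j$ has cost zero. If $j\in E$, every safe gain has cost at least $r_j^{-2}(K_{11}-1/j)^2\ge1$. This proves the first statement.

For the second, add to $c_j$ a positive multiple of $\|x\|_2^2+\|u\|_2^2$ that is at most $1/(2\chi^2)$ on $\mathcal X\times\mathcal U$. A factor-$\chi$ approximation then decides $E$. So does a gain attaining this factor, because $J(K)$ is computable from $K$ when $\|F\|_2\le1/2$.

For strictly safe gains, use $C=[0,1]$ and $U=(1/2,1)\cup\bigcup_{j\in E}I_j$. The same argument applies with the two cases exchanged. ∎

*Proof of Corollary 2.* For part 1, let $C_0\subseteq[0,1/8]$ be nonempty and effectively closed with no computable point. Take $C=C_0$ and $U=\emptyset$.

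For part 2, let $\omega\in(0,1/4)$ be an uncomputable limit of an increasing computable rational sequence. Take $C=[\omega,1]$ and $U=(1/2,1)$. Safe gains with $K_{11}\in U$ cost at least $1/4$, and the others are plain. The optimum is therefore $2\omega^2$.

For part 3, the upper bounds follow from the necessity proof of Theorem 1. For the first hardness claim, take $U=\emptyset$, and let $C$ be empty if a given machine halts and $[0,1]$ otherwise. For the second, take $C=[0,1]$, and let $U$ be $(0,1)$ if the machine halts and empty otherwise. ∎

*Proof of Corollary 3.* Take $C=C_0\cup[1/2,1]$ and $U=(1/2,1)$. A safe gain with $K_{11}\in C_0$ is plain, so it costs at most $1/32$ per stage.

Every computable safe gain has $K_{11}\ge1/2$. Under any sequence of safe gains, $\|x_t\|_\infty\le2$ by property 1. Property 3 then gives, for $t\geq1$,
$$|u_{t,1}|\ge\tfrac12|w_{t-1,1}-w_{t-1,2}|-\tfrac12.$$
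The right side equals $1/2$ with probability $1/2$, so the expected stage cost is at least $1/8$. The regret is at least $(1/8-1/32)T$. The guarantee for OGD-BZ follows from fact 4 of Section 3. ∎

## 6 Supplementary Proofs

### Proof of Lemma 1

Write $L=-K$, with rows $L_{a,j}$ and $L_0$. A test $\alpha x+bu$ corresponds to the row $v=\alpha+bL$. For every gain, $e_*F=0$ and $(e_2-e_1)F=0$.

Under policy (5), Steps 2 and 3 give
$$\big((e_{i(g)}+e_o)F^{t+1}\big)_{x_+}=\tfrac12\lambda^{t+1}\eta^t\,(G(\theta)^tf)_{i(g)}. \tag{10}$$
All other entries of this impulse response are nonnegative.

**Proof of (a).** Use (5) with $s=\zeta/M$. For tests (T1)–(T4), the row $v$ is nonnegative and supported on the core. Hence $vF^t\ge0$ for all $t$. For (T5), the same conclusion follows from (4) and (10).

Since $L_{a,j}h=0$, the vector $(I-F)^{-1}\mathbf 1$ agrees with $h$ off the monitors. Therefore $\|v\|_K=vh=\alpha h$. None of these responses involves $x_*$, so the left side of (6) has peak $\alpha h+1-s$.

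The left side of (7) has peak $2(1-\zeta)+Ms=2-\zeta$. By (8), each state has peak at most $2$ and each action has peak at most $4$. Thus the gain is safe, and it is strictly safe if $\zeta>0$.

**Proof of (b).** Let $K$ be safe, and let $s$ be the $x_*$ entry of $L_0$.

*The buffer.* The zero test gives $\|e_*-L_0\|_1\le1$. Hence
$$0\le s\le2,\qquad\|L_0-se_*\|_1\le s,\qquad\|L_0\|_K\le4s.$$
If $K$ is strictly safe, then $s>0$. Since $\max_\pm\|v\pm e_*\|_K=\|v\|_K+1$, constraint (6) yields
$$\|v\|_K\le\alpha h+4s\qquad\text{for every test.} \tag{11}$$

*The steady state.* Put $\bar x=(I-F)^{-1}\mathbf 1$ and $\bar u=L\bar x$. Both $\bar x$ and $h$ have sup norm at most $2$. Let $\nu(v)$ be the sum of the negative parts of all entries of all rows $vF^t$. Then
$$\|v\|_K=\alpha\bar x+b\bar u+2\nu(v). \tag{12}$$

The dynamics of $S$ involve only $S,x_+,x_-$, because $\mathbf 1^\top P_0=\mathbf 1^\top$ and $\mathbf 1^\top P_a=0$ for $a\geq1$. So $S$ takes the same value at $\bar x$ and at $h$. Applying (11) and (12) to (T1) gives $|\bar u_{a,j}|\le4s$. We also have $|\bar u_0|\le4s$. It follows that
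$$\|\bar x-h\|_\infty=\|(I-A)^{-1}B\bar u\|_\infty\le s.$$
Now (11) and (12) give, for every test,
$$\nu(v)\le(N+6)s\le\nu_0:=2Ns. \tag{13}$$

*Recovering the parameters.* Apply (13) to the terms with $t=0$.

- By (T1), the non-core entries of $L_{a,j}$ have total absolute value at most $2\nu_0$.
- By (T2), each core entry outside columns $1,j$ has absolute value at most $\nu_0$.
- By (T4), the number $-(L_{a,2})_1$ is within $\nu_0$ of some $\theta_a\in[0,1]$.
- By (T3), we then have $|(L_{a,j})_1+\theta_a|\le2\nu_0$.

Thus the entries outside columns $1,j$ have total absolute value at most $N\nu_0$. Moreover, $|L_{a,j}h|\le4s+5s\le\nu_0$ and $h_1=h_j\ge1$. Hence $|(L_{a,j})_1+(L_{a,j})_j|\le(2N+1)\nu_0$. Summing these bounds gives
$$\|L_{a,j}-\theta_a(e_j-e_1)\|_1\le(3N+5)\nu_0\le\varepsilon:=8N^2s.$$

*Recovering the inequalities.* Let $F_\theta$ be the closed loop of (5) with these $\theta,s$. Then $\|F-F_\theta\|_\infty\le N^2s$. By (8),
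$$\|F^t-F_\theta^t\|_\infty\le t2^{1-t}N^2s\le N^2s.$$
Combining this with (10) and with (13) for (T5) gives
$$\tfrac12\lambda^{t+1}\eta^t(G(\theta)^tf)_{i(g)}\ge-\nu_0-2N^2s\ge-\varepsilon/2.$$
By (4), this proves (9) with $\Lambda=\lceil(\lambda\eta)^{-p-1}\rceil$. This number does not depend on $\rho$.

*Bounding the buffer.* Let $v=e_2-e_1-L_{k+1,2}$. Constraint (7) gives $\|v\pm ML_0\|_1\le2$. Average over the two signs, using $(|a+b|+|a-b|)/2=\max(|a|,|b|)$. Keeping only columns $1$, $2$, and $x_*$, we obtain
$$2(1-\zeta)-\varepsilon+Ms\le2.$$
Since $Ms=\varepsilon(1+2/\rho)$, this says that $\varepsilon\le\rho\zeta$. ∎

### Proof of Lemma 2

We first express membership in $C$ by local rules on a labeling of the positive integers. We then store the labeling in rotation angles and check the rules at times selected by a Pell equation.

**Lemma 4 (Local rules).** *Let $\mathcal C$ be an effectively closed set of words $\gamma(1)\gamma(2)\cdots$ over a finite alphabet $\Gamma$. One can compute a finite set $\Sigma$, a map $\operatorname{dig}:\Sigma\to\Gamma$, a subset $\Sigma_0\subseteq\Sigma$, and families $R_2,R_3$ of two-element subsets of $\Sigma$ with the following property. The words in $\mathcal C$ are exactly the words $\operatorname{dig}\circ\ell$, where $\ell$ ranges over the labelings with*
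$$\ell(1)\in\Sigma_0,\qquad\{\ell(j),\ell(j+1)\}\in R_2,\qquad\{\ell(j),\ell(2j)\}\in R_3\qquad(j\ge1). \tag{14}$$

*Proof.* We first allow rules on the ordered pairs $(j,j+1)$ and $(j,2j)$. A label consists of finitely many tracks, which include $\gamma(j)$ and the parity of $j$. Data can pass from $j$ to $2j+1$ through $2j$. Call the interval $[2^l,2^{l+1})$ *level $l$*.

A start track marks the beginning of each level:
$$a(1)=1,\qquad a(2j)=a(j),\qquad a(2j+1)=0.$$
A record track stores past digits:
$$e(1)=\#,\qquad e(2j)=e(j),\qquad e(2j+1)=\gamma(j).$$
Thus $e((2j+1)2^i)=\gamma(j)$, and the record on level $l$ contains $\gamma(1),\dots,\gamma(2^l-1)$.

Consider the procedure that recovers this prefix from the record and runs the enumeration of forbidden prefixes for $2^l$ steps. It rejects if it finds a match, and accepts otherwise. It uses linear space. By tape compression, it is implemented by a deterministic, always halting, one-tape machine that stays within its input cells, whose two ends are marked.

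We simulate one step of this machine per level. A work track holds either a gap symbol or one cell of a machine configuration. Two more tracks carry the nearest non-gap work symbols to the left and to the right within the level. Rules on $(j,j+1)$ enforce their contents. A restart bit is constant on each level and equals $1$ on level $0$. The remaining rules are as follows.

- On a level with restart bit $1$, the work track is the initial configuration on that level's record.
- On a level with restart bit $0$, position $2j+1$ is a gap. Position $2j$ is a gap if $j$ is one, and otherwise holds the cell at $j$ after one machine step.
- A rejecting head state is forbidden. If position $j$ holds the head, the restart bit at $2j$ is $1$ exactly when the head state is accepting.

These rules are local. They run the machine to completion on infinitely many records of increasing length, unless it rejects. Hence a valid labeling exists exactly when $\gamma\in\mathcal C$.

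It remains to forget the order in each pair. Add two tracks $b,c$ with values modulo $3$ and rules
$$b(1)=1,\quad b(j+1)=b(j)+1,\quad b(2j)=-b(j),$$
$$c(1)=0,\quad c(j+1)=c(j)+a(j+1),\quad c(2j)=c(j)+1.$$
They record the index and the level modulo $3$. Let $R_2,R_3$ be the allowed ordered pairs with their order forgotten. Each pair has two distinct labels.

Suppose (14) holds. We still have $b(2j)=-b(j)$ and $b(j+1)\ne b(j)$. These imply $b(j)\equiv j$ by induction. For an odd index $2j+1$, the values at $j,j+1$ determine those at $2j,2j+2$, and only one residue remains.

Hence every successor pair occurs in its allowed order. The rule $a(2j)=a(j)$ is symmetric, so $a$ is correct, and then $c$ is correct. This forces every doubling pair into its allowed order as well. ∎

Next let $\upsilon=6+\sqrt{35}$, and write $\upsilon^j=p_j+q_j\sqrt{35}$. By the theory of Pell's equation, the elements of norm $1$ in $\mathbb Z[\sqrt{35}]$ are $\pm\upsilon^j$ with $j\in\mathbb Z$. We have $q_1=1$ and $11q_j\le q_{j+1}\le12q_j$ for $j\ge1$. Define three sets of times, with $j\geq 1$ in each:
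$$\mathcal M_1=\{q_j\},\qquad\mathcal M_2=\{q_j+q_{j+1}\},\qquad\mathcal M_3=\{q_{2j}\pm q_j\}.$$

**Lemma 5 (Three curves).** *Put $V=p^2-35t^2$ and*
$$Q_1=V-1,\qquad Q_2=V-14,\qquad Q_3=V(V-3)-2p.$$
*An integer $t\ge2$ belongs to $\mathcal M_i$ exactly when $Q_i(p,t)=0$ for some positive integer $p$. In that case $p-t\sqrt{35}=O(t^{-1/2})$.*

*Proof.* The case $i=1$ is Pell's equation.

For $i=2$, the numbers $\upsilon^j(1+\upsilon)$ have norm $14$. Conversely, $V=14$ implies $7\mid p$ and $p\equiv t\pmod2$. Therefore
$$\frac{p+t\sqrt{35}}{1+\upsilon}=\frac{p-5t}{2}+\frac{7t-p}{14}\sqrt{35}$$
belongs to $\mathbb Z[\sqrt{35}]$. It has norm $1$ and exceeds $1$, so it is $\upsilon^j$ with $j\ge1$. In both cases, $p-t\sqrt{35}=O(1/t)$.

For $i=3$, let $Y=\pm\upsilon^j$ and $v=Y+Y^{-1}$. If $p+t\sqrt{35}=Y^2+Y$, then $V=v+2$ and $2p=v^2+v-2$, so $Q_3=0$. Its conjugate is $Y^{-2}+Y^{-1}=O(t^{-1/2})$.

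Conversely, suppose $Q_3=0$ and put $v=V-2$. Then
$$140t^2=4p^2-4V=(v^2-4)(v+1)^2.$$
Thus $v\neq-1$, and $s=2t/(v+1)$ satisfies $v^2-35s^2=4$. Since $35$ is squarefree, $s$ is an integer. Reduction modulo $4$ shows that $v$ and $s$ are even.

So $Y=(v+s\sqrt{35})/2$ has norm $1$ in $\mathbb Z[\sqrt{35}]$, and $Y^2+Y=(v+1)Y-1=p+t\sqrt{35}$. This number exceeds $2$, so $Y=\pm\upsilon^j$ with $j\ge1$. ∎

To detect these times we need the constants $z_0=e^{2\pi\mathrm i\sqrt{35}}$ and $\varpi_0=1/(2\pi)$. The next lemma forces both using rational data.

**Lemma 6 (Fixing the constants).** *Let $W_t=140\varpi^2t^2|z^t-1|^2-1$. There are an integer $t_1$ and a closed rational box in $\mathbb C\times\mathbb R$ in which $(z_0,\varpi_0)$ is the only pair $(z,\varpi)$ satisfying $|z|=1$ and*
$$tW_t^2\big(W_t^2-\tfrac14\big)+1\ge0\qquad(t\ge t_1). \tag{15}$$

*Proof.* First take $(z_0,\varpi_0)$. Only times with $|W_t|<1/2$ can violate (15). At such a time, the integer $p$ nearest to $t\sqrt{35}$ is within $O(1/t)$ of it. Hence
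$$W_t=(p^2-35t^2)^2-1+O(t^{-2}).$$
For large $t$, integrality forces $W_t=O(t^{-2})$. So (15) holds for a suitable $t_1$.

Now let $z=z_0e^{2\pi\mathrm i\eta}$ and $b=2\pi\varpi$, with $(\eta,b)$ near $(0,1)$. At time $q_j$, the phase of $z^t$ is $\delta_j=q_j\eta-\upsilon^{-j}$ modulo $1$. With $a_j=2\sqrt{35}\,q_j^2\eta$, we get
$$W_{q_j}+1=b^2(1-a_j-\upsilon^{-2j})^2\left(\frac{\sin\pi\delta_j}{\pi\delta_j}\right)^2,$$
where the last factor is $1$ if $\delta_j=0$.

Suppose $\eta\ne0$, and take the largest $j$ with $|a_j|\le1/10$. Then $|a_j|>1/1440$ and $\delta_j=O(1/q_j)$. As $(\eta,b)\to(0,1)$, we have $j\to\infty$ and $W_{q_j}=(1-a_j)^2-1+o(1)$. Thus, in a small enough box, $10^{-3}\le|W_{q_j}|\le1/4$ with $q_j$ so large that (15) fails.

Hence $\eta=0$. Then $W_{q_j}\to b^2-1$, and in a small box (15) forces $b=1$. ∎

**Lemma 7 (Detectors).** *There are an integer $t_0$ and functions $\Delta_i(t)\ge0$, for $i=1,2,3$, that are rational polynomials in $t,\sqrt{35},\varpi_0,\operatorname{Re}z_0^t,\operatorname{Im}z_0^t$. For $t\ge t_0$, they satisfy $\Delta_i(t)\le1/8$ if $t\in\mathcal M_i$, and $\Delta_i(t)\ge1/2$ otherwise.*

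*Proof.* Let $\mathsf a$ be the Taylor polynomial of $\arcsin$ of degree $11$. Set
$$\tilde p=t\sqrt{35}-\varpi_0\,\mathsf a(\operatorname{Im}z_0^t),\qquad\Delta_i(t)=Q_i(\tilde p,t)^2+t|z_0^t-1|^4.$$
Let $p$ be the integer nearest to $t\sqrt{35}$. If $t|z_0^t-1|^4\le1$, then $|t\sqrt{35}-p|\le t^{-1/4}/4$, so $\tilde p-p=O(t^{-13/4})$. Since $Q_i$ has degree at most $4$,
$$Q_i(\tilde p,t)=Q_i(p,t)+O(t^{-1/4}).$$
By Lemma 5, both terms of $\Delta_i$ tend to zero along $\mathcal M_i$. Off $\mathcal M_i$, either the second term exceeds $1$, or the estimate applies with $Q_i(p,t)$ a nonzero integer. There we have $\Delta_i\ge1-o(1)$. ∎

The box and the integers $t_0,t_1$ are absolute constants, so they can be built into the reduction.

*Proof of Lemma 2.* Define $\phi(y)=\arctan(y)/\pi\in[0,1/4]^k$ coordinatewise. Let $\Gamma=(\frac1{100}\mathbb Z/\mathbb Z)^k$, and let
$$\mathcal C=\big\{\gamma:\text{ some }y\in C\text{ has }\|q_j\phi(y)-\gamma(j)\|_{\mathbb T}\le\tfrac1{100}\text{ for all }j\ge1\big\}.$$
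By compactness, a word lies outside $\mathcal C$ exactly when one of its prefixes is incompatible with every $y\in C$. Such prefixes can be listed by searching for finite open covers of $[0,1]^k$. So $\mathcal C$ is effectively closed, and Lemma 4 applies.

*The allowed regions.* On the torus with coordinates $(\phi,\psi)\in\mathbb T^k\times\mathbb T^\Sigma$, define four closed sets.

- $Z_1$ consists of the points for which some $s\in\Sigma$ has $\|\phi-\operatorname{dig}(s)\|_{\mathbb T}\le1/100$ and $\|\psi-e_s/2\|_{\mathbb T}\le1/20$.
- $Z_0$ is defined in the same way, with $s\in\Sigma_0$.
- For $i=2,3$, the set $Z_i$ consists of the points for which some $\{s,s'\}\in R_i$ has $\|\psi-(e_s+e_{s'})/2\|_{\mathbb T}\le1/10$.

Let $Z_i'$ be the corresponding set with all tolerances doubled. Take a piecewise linear function with values in $[1/4,7/8]$ that equals $1/4$ on $Z_i$ and $7/8$ outside $Z_i'$. Using Fejér means and rounding the coefficients, compute a rational trigonometric polynomial $\Phi_i$ within $1/8$ of it. Then
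$$\Phi_i\le1\text{ everywhere},\qquad\Phi_i\le\tfrac12\text{ on }Z_i,\qquad\Phi_i\ge\tfrac34\text{ outside }Z_i'.$$

*The recurrence system.* Its parameters are:

- the point $y$;
- the pair $(z,\varpi)$, fixed by Lemma 6, and a number in $[5,6]$ whose square is $35$;
- complex numbers $\xi_a$ with $\xi_a(1-\mathrm iy_a)=1+\mathrm iy_a$ for $a\le k$, so that $\xi_a=e^{2\pi\mathrm i\phi(y)_a}$;
- unit complex numbers $\xi_s=e^{2\pi\mathrm i\psi_s}$ for $s\in\Sigma$.

Write $\phi=\phi(y)$. Then $\Phi_i(t\phi,t\psi)$ is a rational polynomial in the real and imaginary parts of the powers $\xi^t$. Impose $\Phi_0(\phi,\psi)\le1/2$. For $i=1,2,3$, impose
$$\Delta_i(t)+\tfrac12-\Phi_i(t\phi,t\psi)\ge0\qquad(t\ge t_0).$$
For the finitely many $t\in\mathcal M_i$ below $t_0$, impose the polynomial inequality $\Phi_i(t\phi,t\psi)\le1/2$.

Set $\mathcal M_0=\{1\}$. By Lemma 7, these inequalities hold if $(t\phi,t\psi)\in Z_i$ for all $i$ and all $t\in\mathcal M_i$. Conversely, they imply $(t\phi,t\psi)\in Z_i'$ for all such $i,t$.

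*Every $y\in C$ extends to a solution.* Round $q_j\phi(y)$ to obtain a word in $\mathcal C$, and take a labeling $\ell$ of it that satisfies (14). There is a $\psi$ with
$$\|q_j\psi-e_{\ell(j)}/2\|_{\mathbb T}\le\tfrac1{20}\qquad\text{for all }j\geq1.$$
To see this, use nested closed intervals in each coordinate. Multiplication by $q_{j+1}$ maps an interval of length $1/(10q_j)$ to one of length at least $11/10$. The image contains an interval of length $1/10$ centered at any prescribed residue modulo $1$.

Since $e_s/2=-e_s/2$ on the torus, (14) now gives $(t\phi,t\psi)\in Z_i$ for every $t\in\mathcal M_i$.

*Every solution has $y\in C$.* The times in $\mathcal M_1$ determine unique labels $\ell(j)$ with
$$\|q_j\psi-e_{\ell(j)}/2\|_{\mathbb T}\le\tfrac1{10},\qquad\|q_j\phi-\operatorname{dig}(\ell(j))\|_{\mathbb T}\le\tfrac2{100}.$$
The condition at $\mathcal M_0$ gives $\ell(1)\in\Sigma_0$.

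At $t=q_j+q_{j+1}$, the point $t\psi$ is within $1/5$ of $(e_{\ell(j)}+e_{\ell(j+1)})/2$. It is also within $1/5$ of $(e_s+e_{s'})/2$ for some pair in $R_2$. Distinct points of $\{0,1/2\}^\Sigma$ are at distance $1/2$, so these two points agree. As $s\ne s'$, we get $\{\ell(j),\ell(j+1)\}\in R_2$. The times $q_{2j}+q_j$ give the rule $R_3$ in the same way.

Thus $\operatorname{dig}\circ\ell\in\mathcal C$. For some $y'\in C$, the vector $\delta=\phi(y)-\phi(y')$ therefore satisfies $\|q_j\delta\|_{\mathbb T}\le3/100$ for all $j$. We have $\|\delta\|_\infty\le1/4$ and $12\cdot3/100<1/2$. Induction on $j$ gives $\|q_j\delta\|_\infty\le3/100$ for all $j$. Hence $\delta=0$, and $y=y'\in C$. ∎

### Proof of Lemma 3

Consider the tuples $(n_0,\dots,n_k)\in\mathbb N^{k+1}$ with $n_0\ge1$ and
$$\{y\in\mathbb R^k:|n_0y_j-n_j|\le2\text{ for }1\le j\le k\}\subseteq U. \tag{16}$$
By compactness, they form a c.e. set. The DPRM theorem gives an integer polynomial $H(n_0,\dots,n_r)$ whose zeros in natural numbers project onto this set. Let $D\ge1$ bound its degree, and let $\|H\|$ be the sum of the absolute values of its coefficients.

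Use parameters $y,\zeta,\sigma,\tau,z_0,\dots,z_r$, all with coordinates in $[0,1]$, and the inequalities
$$\begin{aligned}
&\text{(O1)}\quad\sigma^2-\zeta\ge0,\\
&\text{(O2)}\quad\tau^t-\sigma(1-t\tau)\ge0,\\
&\text{(O3)}\quad(t\tau-z_i)(t\tau-z_i-\tau)\ge0&&(0\le i\le r),\\
&\text{(O4)}\quad\pm\tau^DH(z/\tau)\ge0,\\
&\text{(O5)}\quad\tau\pm(z_0y_j-z_j)\ge0&&(1\le j\le k).
\end{aligned}$$
The expression in (O4) denotes the homogenization of $H$.

**Proof of (a).** Setting every parameter other than $y$ to zero gives a solution. If $y\in U$, take $n_0$ large and $n_j=\lfloor n_0y_j\rfloor$, and extend this tuple to a zero $n$ of $H$. With $Y=\max_in_i$, put
$$\tau=1/Y,\qquad z=\tau n,\qquad\sigma=\tau^Y,\qquad\zeta=\sigma^2>0.$$
Inequality (O2) holds because $\tau^t\ge\sigma$ for $t\le Y$, and $1-t\tau\le0$ for $t\ge Y$. Inequality (O3) holds because a product of consecutive integers is nonnegative. The others are immediate.

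**Proof of (b).** Let $R=2\Lambda$, and require $\rho\le1/(32R^2)$. Applying (9) to (O1) at $t=0$ gives $0<\zeta\le2\sigma^2$. We claim that
$$\tau>0\qquad\text{and}\qquad\zeta\le32R^{R}\,R^{-1/\tau}. \tag{17}$$

This is clear if $\tau\ge1/R$. Otherwise, let $t\ge1$ be the least integer with $R^{-t}\le\sigma/4$. Then $\sigma<4R^{1-t}$, so
$$\varepsilon\Lambda^{t+1}\le2\rho\sigma^2\Lambda^{t+1}\le8\rho R^2\sigma\le\sigma/4.$$
Now (9) for (O2) gives $\sigma(1-t\tau)\le\sigma/2$, that is, $\tau\ge1/(2t)$. Hence $\zeta\le32R^{2-2t}\le32R^{2-1/\tau}$, which proves (17).

Fix a rational $\delta\in(0,1/7]$ with $\delta(1+2^{D+1}D\|H\|)<1$. The function $2^{-1/\tau}\tau^{-D-2}$ is bounded on $(0,1]$. By (17), we can therefore compute $\rho$ so small that
$$\varepsilon\Lambda^{t+1}\le32\rho R^R\Lambda^22^{-1/\tau}\le\delta\tau^{D+2}\qquad\text{for all }t\le1/\tau+1. \tag{18}$$

Put $n=z/\tau$, and let $\bar n$ be a nearest point of $\mathbb N^{r+1}$. Use (O3) at $t=\lfloor n_i\rfloor+1$. By (18), the fractional part $f_i$ of $n_i$ satisfies $f_i(1-f_i)\le\delta\tau^D$. So $\|n-\bar n\|_\infty\le2\delta\tau^D$. Similarly, (O4) gives $|H(n)|\le\delta$.

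Both $n$ and $\bar n$ lie in $[0,2/\tau]^{r+1}$. On this box, $H$ has Lipschitz constant at most $D\|H\|(2/\tau)^D$ in the sup norm. Thus $|H(\bar n)|<1$, so $H(\bar n)=0$ and $\bar n$ satisfies (16).

Finally, let $\|\hat y-y\|_\infty\le\varepsilon$. By (O5) and (18),
$$|\bar n_0\hat y_j-\bar n_j|\le(1+\delta)+4\delta+2\varepsilon/\tau\le1+7\delta\le2.$$
Therefore $\hat y\in U$. ∎

## 7 Conclusion and Future Work

This paper characterizes the projections of the safe and strictly safe static gains under affine constraints on an infinite horizon. The characterization implies that the best safe linear policy cannot in general be computed or approximated, even though an efficient online algorithm competes with it.

Our instances are large and specially built, and the results do not address typical plants. Open directions include (i) the smallest dimension at which approximation becomes impossible, (ii) systems with a single action, (iii) dynamic linear controllers of a prescribed order, and (iv) checkable conditions under which the benchmark is computable.
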